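# HOW FINE MAY THE CONTROL MESH BE? JOINT STABILIZATION BY TWO NONMATCHING GRIDS IN PLANAR DOMAIN DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimization-based domain decomposition, the interface flux is a control which may be given a mesh of its own. We show that two nonmatching grids can jointly stabilize a control mesh finer than both. We treat linear elements on two planar subdomains. Let the subdomain grids and the control mesh be uniform on the interface, with $N_1\le N_2$ and $N_0$ cells, and let $N_2/N_1\to r$ and $N_0/N_1\to\rho$. For irrational $r$, the inf-sup condition holds uniformly if and only if $\rho<1+r$. For $r=p/q$ in lowest terms, it fails when $\rho>1+r-1/q$. It holds when $\rho<1+r-1/q$, provided that $N_2/N_1=r$ exactly or that $\rho$ is irrational. In the stable cases the error is quasi-optimal and a gradient method converges at a mesh-independent rate. In contrast, if $N_0\ge N_1+N_2$ and $N_1,N_2$ are coprime, the discrete solution vanishes on the interface. We also give a necessary and sufficient stability criterion for arbitrary quasi-uniform interface meshes.

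**Key words.** domain decomposition, Neumann control, nonmatching grids, inf-sup condition, locking, gradient method, splines

**AMS subject classifications.** 65N55, 65N30, 65N12, 41A15

## 1. Introduction.

Two separately meshed subdomain problems can be coupled by treating the flux between them as a control and adjusting it until their solutions agree; see [11, 15]. In the finite element method of Du and Gunzburger [11], the control is discretized independently. The interface thus carries three meshes, with sizes $h_1$ and $h_2$ for the subdomains and $h_0$ for the control. Stability requires an inf-sup condition, which limits how small $h_0$ may be.

That condition is proved in [11, Theorems 3.3 and 3.4] when $\min\{h_1,h_2\}$ is sufficiently small compared with $h_0$, and when the control space is one of the two trace spaces. Both proofs set the test function on one subdomain to zero. Reliance on a single side is customary. For boundary multipliers, the condition $h_0\ge Ch_i$ goes back to Babuška [4] and has been localized and quantified; see, e.g., [9, 12, 18]. Mortar methods take the multiplier from one side [5, 6]. Independent multiplier spaces are kept coarse [10], and unstable pairs are repaired by stabilization terms [8, 16]. The theory of mortar mixed methods does use a two-sided hypothesis, analogous to (2.2) below [3, 17]. However, we know of no result that determines how much the second grid adds.

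This is the question studied here. For uniform meshes with an irrational limiting ratio, we find that the mesh densities add. The stability condition is, asymptotically,

$$\frac1{h_0}<\frac1{h_1}+\frac1{h_2}.$$

At each rational ratio part of this gain is lost, even if the two grids share no interior node.

The proof integrates the control twice, which produces a cubic spline sampled on two grids. Several tools are borrowed. Beurling's weak limits and conditions of Schoenberg–Whitney type are standard in spline sampling [2, 14, 21], and unions of lattices have been studied for bandlimited functions [22]. The passage from maximum norm to mean square bounds for banded matrices is also known; see, e.g., [1]. The new difficulty is that the test functions do not see a constant offset between the values of the spline on the two grids. Excluding such offsets is the main step.

After stating the results, we derive a criterion for arbitrary meshes in section 2 and count zeros of splines in section 3. Section 4 treats uniform meshes. The gradient method and locking are discussed in section 5, and some other meshes in section 6.

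### 1.1. The model problem.

Let a polygon $\Omega\subset\mathbf R^2$ be cut by a segment $\Gamma_0$ into Lipschitz polygons $\Omega_1$ and $\Omega_2$. We identify $\Gamma_0$ with $[0,1]$. For $f\in L^2(\Omega)$ and $a=a_i>0$ constant on $\Omega_i$, consider

$$-\operatorname{div}(a\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega. \tag{1.1}$$

Let $V_i^h$ consist of the continuous piecewise linear functions on a shape-regular triangulation of $\Omega_i$ that vanish on $\partial\Omega_i\setminus\Gamma_0$. This triangulation induces a mesh $X_i$ of $[0,1]$; we identify a mesh with its set of nodes. The trace space $T_i$ consists of the continuous piecewise linear functions on $X_i$ that vanish at $0$ and $1$. The control space $P^h$ consists of all continuous piecewise linear functions on a third mesh $X_0$. Throughout, we consider a sequence of such triples with $h\to0$, in which every cell of $X_0,X_1,X_2$ has length in $[h,\kappa h]$ for a fixed $\kappa$.

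Write $(\cdot,\cdot)$ for the inner product of $L^2(\Gamma_0)$, and $\pi_0,\pi_1,\pi_2$ for the orthogonal projections onto $P^h,T_1,T_2$. A control $g^h\in P^h$ determines states $u_i^h\in V_i^h$ by

$$a_i\int_{\Omega_i}\nabla u_i^h\cdot\nabla v=\int_{\Omega_i}fv-(-1)^i(g^h,v)\qquad\forall v\in V_i^h. \tag{1.2}$$

As in [11], one minimizes a norm of $\pi_0(u_1^h-u_2^h)$ over $g^h$. The minimum is zero, because (1.2) together with

$$\pi_0(u_1^h-u_2^h)=0 \tag{1.3}$$

is the Lagrange system for minimizing the energy under the constraint (1.3). For the same reason, the optimal states are unique.

Let $\|\cdot\|_{1/2}$ be the norm of $H_{00}^{1/2}(\Gamma_0)$ and $\|\cdot\|_{-1/2}$ the dual norm. We call the sequence of meshes *stable* if $\liminf_{h\to0}\beta_h>0$, where

$$\beta_h=\inf_{w\in P^h}\ \sup_{(v_1,v_2)\in V_1^h\times V_2^h}\frac{(w,v_1-v_2)}{\|w\|_{-1/2}\,(\|v_1\|_{1,\Omega_1}+\|v_2\|_{1,\Omega_2})}.$$

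### 1.2. The threshold.

For $r\ge1$, define

$$\Theta(r)=\begin{cases}1+r&\text{if $r$ is irrational},\\ 1+r-1/q&\text{if $r=p/q$ in lowest terms}.\end{cases}$$

**THEOREM 1.1.** *Let $X_i$ be uniform with $N_i$ cells, $i=0,1,2$. Suppose that $N_2/N_1\to r\in[1,\infty)$ and $N_0/N_1\to\rho\in(0,\infty)$.*

(a) *If $r$ is irrational, the sequence is stable for $\rho<\Theta(r)$, and $\beta_h\to0$ for $\rho\ge\Theta(r)$.*

(b) *If $r$ is rational, then $\beta_h\to0$ for $\rho>\Theta(r)$. The sequence is stable for $\rho<\Theta(r)$, provided that at least one of the following holds:*

- *$N_2/N_1=r$ throughout the sequence;*
- *$\rho$ is irrational;*
- *$\rho<r+\operatorname{dist}(r,2\mathbf Z)$.*

An argument that uses only one grid cannot go beyond $\rho=r$, for reasons of dimension. If $r$ is irrational, or if $N_2/N_1=r$ exactly, then $\Theta(r)$ is the limit of $\dim(T_1+T_2)/N_1$. In these cases one may therefore impose any fixed fraction, less than one, of the constraints that would force exact continuity.

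For example, let $N_1$ and $N_2$ be consecutive Fibonacci numbers. The choice $N_0=\lfloor0.99(N_1+N_2)\rfloor$ is stable and gives quasi-optimal errors (Theorem 5.1). The choice $N_0=N_1+N_2$ gives states that vanish identically on $\Gamma_0$ (Theorem 5.2).

A dimension count is not enough in general. If $N_2=N_1+1$, then $T_1+T_2$ has dimension $2N_1-1$, yet every $\rho>1$ is unstable.

For rational $r$, two cases are left undecided. One is the borderline $\rho=\Theta(r)$. The other is that of rational $\rho\in[r+\operatorname{dist}(r,2\mathbf Z),\Theta(r))$ when $r$ is only approached. This interval is empty if $r$ is an integer or differs from an odd integer by $1/q$. Our stability constants come from a compactness argument and are not explicit.

### 1.3. Notation.

Constants $C,c_1,c_2$ are independent of $h$, and $\|\cdot\|_0$ denotes the $L^2$ norm. We use the following standard estimates for quasi-uniform meshes; cf. [11, section 3]. For $v\in H_{00}^{1/2}(\Gamma_0)$,

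$$\|v-\pi_iv\|_0\le Ch^{1/2}\|v\|_{1/2}\quad(i=0,1,2),\qquad\|\pi_iv\|_{1/2}\le C\|v\|_{1/2}\quad(i=1,2). \tag{1.4}$$

For $v\in T_i$ and $w\in P^h$,

$$\|v'\|_0\le Ch^{-1/2}\|v\|_{1/2},\qquad\|v\|_{1/2}\le Ch^{-1/2}\|v\|_0,\qquad\|w\|_0\le Ch^{-1/2}\|w\|_{-1/2}. \tag{1.5}$$

Let $S_i:T_i\to T_i$ be the discrete Steklov–Poincaré operator, so that $(S_iv,v)$ is the energy of the discrete harmonic extension of $v$. This energy is uniformly equivalent to $\|v\|_{1/2}^2$ [20]. On $P^h$ define the symmetric operators

$$F=\pi_0(S_1^{-1}\pi_1+S_2^{-1}\pi_2),\qquad M=\pi_0(S_1\pi_1+S_2\pi_2),\qquad G=\pi_0(\pi_1+\pi_2).$$

Then

$$(Fw,w)=\sum_{i=1}^2\sup_{v\in T_i}\frac{(w,v)^2}{(S_iv,v)}\le C\|w\|_{-1/2}^2, \tag{1.6}$$

and $\beta_h^2$ is uniformly equivalent to $\inf_w(Fw,w)/\|w\|_{-1/2}^2$.

A *spline* on a mesh is a $C^2$ function that is a cubic polynomial on each cell. We use the basic properties of B-splines as given in [19].

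## 2. A stability criterion for arbitrary meshes.

Let $I_i$ denote piecewise linear interpolation on $X_i$, and let $\varphi_{i,y}$ be the hat function of height one at an interior node $y\in X_i$. Every $w\in P^h$ equals $W''$ for some spline $W$ on $X_0$. For $v\in T_i$, we have

$$(w,v)=-(W',v')=-((I_iW)',v'). \tag{2.1}$$

In particular, $(w,\varphi_{i,y})$ is the jump of $(I_iW)'$ at $y$.

Choose points $x_h\in[0,1]$ and rescale by $x\mapsto(x-x_h)/h$. Along a subsequence, the three meshes converge, node by node, to meshes of a line or a closed half-line $J$, with cell lengths in $[1,\kappa]$. We call the result a *limit configuration* and denote its meshes again by $X_0,X_1,X_2$. After a translation or reflection, $J=\mathbf R$ or $J=[0,\infty)$. In the latter case, $0$ belongs to all three meshes.

**DEFINITION 2.1.** *A spline $W$ on the mesh $X_0$ of a limit configuration is* invisible *if $W''$ is bounded and, for some constant $c$,*

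$$W=0\quad\text{on }X_1,\qquad W=c\quad\text{on }X_2.$$

By Rolle's theorem, an invisible spline and its derivative are bounded. Subtracting $c$ shows that the roles of $X_1$ and $X_2$ are interchangeable.

We shall relate stability to the inequality

$$\|w\|_0^2\le C\left(\|\pi_1w\|_0^2+\|\pi_2w\|_0^2\right)=C(Gw,w)\qquad\forall w\in P^h. \tag{2.2}$$

Since controls need not vanish at the ends of $\Gamma_0$, it is convenient to use the norm

$$\|z\|_*=\inf_{v\in H_{00}^{1/2}(\Gamma_0)}\left(\|v\|_{1/2}+h^{-1/2}\|z-v\|_0\right),\qquad z\in L^2(\Gamma_0).$$

Clearly $\|z\|_*\le h^{-1/2}\|z\|_0$, and $\|z\|_*\le\|z\|_{1/2}$ if the latter is finite. Writing $z=v+(z-v)$ and using (1.4)–(1.5), we get

$$h^{-1/2}\|z-\pi_iz\|_0+\|\pi_iz\|_*\le C\|z\|_*\quad(i=0,1,2),\qquad\|\pi_iz\|_{1/2}\le C\|z\|_*\quad(i=1,2). \tag{2.3}$$

**LEMMA 2.2.** *If (2.2) holds, then for all $w,z\in P^h$,*

$$\|G^{-1}z\|_*\le C\|z\|_*,\qquad(w,z)\le C(Fw,w)^{1/2}\|z\|_*. \tag{2.4}$$

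*Proof.* By (2.2), $G^{-1}$ is uniformly bounded in $L^2$. Moreover,

$$2G^{-1}z-z=G^{-1}\pi_0\big((z-\pi_1z)+(z-\pi_2z)\big).$$

By (2.3), the right side has $L^2$ norm at most $Ch^{1/2}\|z\|_*$, which gives the first estimate. For the second, write $(w,z)=\sum_{i=1}^2(w,\pi_iG^{-1}z)$ and apply (1.6), (2.3), and the first estimate. □

**THEOREM 2.3.** *The following statements are equivalent.*

(i) *The sequence of meshes is stable.*

(ii) *No limit configuration has a nonzero invisible spline.*

(iii) *For small $h$ and all $w\in P^h$, $\|w\|_\infty\le Ch^{-1}\max_{i,y}|(w,\varphi_{i,y})|$, where $i\in\{1,2\}$.*

(iv) *Inequality (2.2) holds for small $h$.*

*Proof.* (i) ⇒ (ii). By (2.1) and (1.5), every spline $U$ on the control mesh with $U''\ne0$ satisfies

$$\beta_h\le C\,\frac{\|(I_1U)'\|_0+\|(I_2U)'\|_0}{h\,\|U''\|_0}. \tag{2.5}$$

Suppose that $W\ne0$ is invisible. Expand $W=\sum_k\gamma_kB_k$ in B-splines, adding three knots outside $J$ if $J$ is a half-line. The coefficients $\gamma_k$ are bounded. Let $t_k$ lie in the support of $B_k$. Take a Lipschitz function $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, and put

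$$W_L=\sum_k\chi(t_k/L)\gamma_kB_k.$$

Then $|W_L(x)-\chi(x/L)W(x)|\le C/L$. Since $W$ is constant on $X_i$, the values of $W_L$ at consecutive nodes of $X_i$ differ by at most $C/L$. Only $O(L)$ of these values are nonzero, so $\|(I_iW_L)'\|_0\le CL^{-1/2}$. On the other hand, $\|W_L''\|_0$ stays away from zero as $L\to\infty$.

Now use the finitely many coefficients of $W_L$ with the corresponding B-splines of the actual control meshes. The quotient in (2.5) is invariant under the rescaling, and B-splines depend continuously on their knots. Hence $\liminf\beta_h\le CL^{-1/2}$ for every large $L$, contrary to (i).

(ii) ⇒ (iii). If (iii) fails, there are, along a subsequence, $w^h\in P^h$ and $x_h$ such that

$$\|w^h\|_\infty=|w^h(x_h)|=1,\qquad h^{-1}\max_{i,y}|(w^h,\varphi_{i,y})|\to0.$$

Rescaling about $x_h$ and passing to a further subsequence, we obtain a limit configuration and a bounded, nonzero, piecewise linear $w$ orthogonal to all interior hat functions of $X_1$ and $X_2$. Let $W''=w$. By (2.1), each $\ell_i=I_iW$ is affine on $J$. Since $|W-\ell_i|\le\kappa^2$, the affine function $\ell_2-\ell_1$ is bounded on $J$, hence constant. Thus $W-\ell_1$ is nonzero and invisible.

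(iii) ⇒ (iv). Let $\xi$ be the vector of nodal values of $w$, and let $K\xi$ be the vector of the numbers $h^{-1}(w,\varphi_{i,y})$. The entries of $K$ are bounded, and they vanish when the two nodes involved are more than $2\kappa h$ apart. By the usual mass matrix bounds, (2.2) is equivalent to $|\xi|_2\le C|K\xi|_2$.

For $L\ge2\kappa$, consider the partition of unity $\psi_k(x)=\max\{0,1-|x/(Lh)-k|\}$, $k\in\mathbf Z$. It acts on vectors by multiplication at the nodes. Put $\mu_k=|\psi_k\xi|_\infty$. The Lipschitz bound for $\psi_k$ gives

$$|K\psi_k\xi-\psi_kK\xi|_\infty\le CL^{-1}\sum_{|l-k|\le2}\mu_l.$$

Apply (iii) to $\psi_k\xi$, square, and sum over $k$ to get

$$\sum_k\mu_k^2\le C|K\xi|_2^2+CL^{-2}\sum_k\mu_k^2,$$

with $C$ independent of $L$. For a large fixed $L$, the last term can be absorbed. Since $|\xi|_2^2\le CL\sum_k\mu_k^2$, (iv) follows.

(iv) ⇒ (i). For $w\in P^h$ and $v\in H_{00}^{1/2}(\Gamma_0)$, (2.3) and (2.4) give

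$$(w,v)=(w,\pi_0v)\le C(Fw,w)^{1/2}\|v\|_{1/2}.$$

Hence $\|w\|_{-1/2}^2\le C(Fw,w)$. □

## 3. Zeros of splines.

The two lemmas of this section are forms of classical results; see [19, Chapter 4] and [21]. We prove them because the exact counts matter later. A point is *flat* for $W$ if $W=W'=W''=0$ there.

**LEMMA 3.1.** *Let $W$ be a spline on an interval with $m$ cells. Then $W$ has at most $m+2$ sign changes. If $W$ does not vanish identically on any cell, and $e$ of the two endpoints are flat, then $W$ has at most $m+2-2e$ distinct zeros in the closed interval.*

*Proof.* Suppose that an absolutely continuous function has strictly alternating signs at $n\ge1$ interior points and vanishes at $e$ endpoints. Its derivative then has strictly alternating signs at $n-1+e$ interior points. Also, $W'''$ is constant on cells, so it alternates at no more than $m$ points. Differentiating three times proves the first assertion.

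Let $z$ be the number of zeros. The second assertion is trivial for $z\le1$. Otherwise, $W'$ takes both signs between any two consecutive zeros, so it alternates at $z$ interior points. Then $W''$ alternates at $z-1+e$ points and $W'''$ at $z-2+2e$ points. Hence $z-2+2e\le m$. □

A *run* of $W$ is a maximal interval made of cells on none of which $W$ vanishes identically. An endpoint of a run that is interior to the domain of $W$ is flat.

**LEMMA 3.2.** *Let $X_0$ be a mesh of $J=\mathbf R$ or $J=[0,\infty)$, and let $Y\subset J$, with $0\in Y$ in the second case. For nodes $s<t$ that are $m$ cells apart, let $\nu=\#(Y\cap(s,t))$. Assume that*

- *$\nu\ge m-3$ always;*
- *$\nu\ge m-1$ if $s$ is the endpoint of $J$;*
- *$\nu\ge m+3$ for all sufficiently large $m$.*

*Then every spline on $X_0$ that vanishes on $Y$ is zero.*

*Proof.* A nonzero spline has a run, to which we apply Lemma 3.1. An unbounded run contains long intervals with $\nu\le m+2$. A bounded run with two interior endpoints has $\nu+2\le m-2$. A bounded run starting at the endpoint of $J$ has $\nu+2\le m$. Each case contradicts an assumption. □

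## 4. Uniform meshes.

In the setting of Theorem 1.1, we rescale by $1/N_0$ instead of $h$, which only dilates the limit configurations. They then consist of three arithmetic progressions $X_0,X_1,X_2$ with spacings $1$, $\rho$, and $\rho/r$. Their relative offsets need not be zero.

**PROPOSITION 4.1.** *Consider such a configuration with $r\ge1$ and $\rho<\Theta(r)$. It has no nonzero invisible spline if one of the following holds: $r$ is irrational; $X_1\cap X_2\ne\emptyset$; $\rho<r+\operatorname{dist}(r,2\mathbf Z)$; $\rho$ is irrational.*

Let $W$ be invisible with constant $c$, and put $Y=X_1\cup X_2$. We first show that $c=0$ forces $W=0$. We then show that $c\ne0$ is impossible under each hypothesis.

### 4.1. Splines that vanish on both grids.

An open interval of length $m$ in $J$ contains at least $m\delta-1$, and fewer than $m\delta+1$, points of a progression of density $\delta$. If its left end belongs to the progression, it contains fewer than $m\delta$ points.

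For $r=p/q$, the set $X_1\cap X_2$ is empty or is a progression of density $1/(q\rho)$. For irrational $r$, it has at most one point. In both cases, with $d=\Theta(r)/\rho>1$, inclusion–exclusion gives

$$\#(Y\cap(s,s+m))\ge md-3.$$

If $J=[0,\infty)$ and $s=0$, then $0\in X_1\cap X_2$, and the bound improves to $md-2>m-2$. Lemma 3.2 applies, so $c=0$ implies $W=0$.

Suppose from now on that $c\ne0$, and normalize $c=1$. Since $W$ is Lipschitz, $\operatorname{dist}(X_1,X_2)>0$. This forces $J=\mathbf R$ and $X_1\cap X_2=\emptyset$. It also forces $r=p/q$ to be rational, since otherwise the differences of points of $X_1$ and $X_2$ are dense. The first two cases of the proposition are proved.

### 4.2. Offsets excluded by sign changes.

Assume that $\rho<r+\operatorname{dist}(r,2\mathbf Z)$. If $\rho<r$, Lemma 3.2 applies to $W-1$ and the set $X_2$ alone. It gives $W\equiv1$, which is false on $X_1$.

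Let $\rho\ge r$, and take $n$ consecutive cells of $X_1$, where $n$ is a multiple of $q$. They contain $nr$ points of $X_2$. Each cell contains $\lfloor r\rfloor$ or $\lfloor r\rfloor+1$ of these points, so exactly $n\operatorname{dist}(r,2\mathbf Z)$ cells contain an odd number.

We recall the Schoenberg–Whitney theorem in the form of [7]: for increasing points $y_j$ and increasing indices $k_j$, the matrix $(B_{k_l}(y_j))$ is nonsingular if its diagonal entries are positive. The points of $X_2$ are at least one unit apart, so such indices exist. Hence there is a spline $V$ on $X_0$ that takes the values $1,-1,1,\dots$ at the successive points of $X_2$ within each of the $n$ cells.

For small $\varepsilon>0$, the spline $W-1+\varepsilon V$ is negative at the ends of these cells and has the sign of $V$ on $X_2$. On a cell containing $k$ points of $X_2$, it changes sign at least $k$ times if $k$ is even and $k+1$ times if $k$ is odd. Lemma 3.1 now gives

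$$n\big(r+\operatorname{dist}(r,2\mathbf Z)\big)\le n\rho+4,$$

which is false for large $n$.

### 4.3. Offsets excluded by moving the knots.

Assume that $\rho$ is irrational. Both $X_1$ and $X_2$ are invariant under translation by $q\rho$, and the multiples of $q\rho$ are dense modulo $1$. Taking locally uniform limits of translates of $W$, we obtain for every $s\in\mathbf R$ a bounded spline $W_s$ on the mesh $s+\mathbf Z$ such that

$$W_s=0\quad\text{on }X_1,\qquad W_s=1\quad\text{on }X_2. \tag{4.1}$$

It is unique by section 4.1, so $W_{s+1}=W_s$. Write $W_s(x)=\sum_k\gamma_k(s)B(x-s-k)$, where $B$ is the cardinal cubic B-spline supported on $[0,4]$.

**LEMMA 4.2.** *Each $\gamma_k$ is real analytic on $\mathbf R$.*

*Proof.* Fix $\sigma\in\mathbf R$ and let $Y'=Y\setminus(\sigma+\mathbf Z)$. The spacings of $X_1$ and $X_2$ are irrational, so at most two points have been removed. Since $X_1$ and $X_2$ are disjoint, any $m$ consecutive cells of $\sigma+\mathbf Z$ contain at least $m(1+r)/\rho-4>m-4$ points of $Y'$. Thus they contain at least $m-3$.

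Define $\phi:\mathbf Z\to\mathbf Z$ by $\phi(0)=0$ and

$$\phi(k+1)-\phi(k)=\#\big(Y'\cap(\sigma+k,\sigma+k+1)\big)-1.$$

Then $\phi(k)\to\pm\infty$ as $k\to\pm\infty$. We can therefore choose integers $k_-<0<k_+$, as large in modulus as we please, such that

$$\phi(k_-)\le\phi(k)\le\phi(k_+)\quad\text{for }k_-\le k\le k_+,\qquad\phi(k_+)-\phi(k_-)\ge3.$$

Let $I=[\sigma+k_-,\sigma+k_+]$. We claim that a spline on $I$ with knots in $\sigma+\mathbf Z$ is zero if it vanishes on $Y'\cap I$. Otherwise it has a run of $m$ cells, containing $\nu$ points of $Y'$. According as this run shares two, one, or no endpoints with $I$, we have

$$\nu\ge m+3,\qquad\nu\ge m,\qquad\text{or}\qquad\nu\ge m-3.$$

Lemma 3.1 gives, respectively, $\nu\le m+2$, $\nu\le m-1$, or $\nu\le m-4$. This proves the claim.

It follows that the finite matrix

$$E(s)=\big(B(y-s-k)\big),\qquad y\in Y'\cap I,\quad k_--3\le k\le k_+-1,$$

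has full column rank at $s=\sigma$. No point of $Y'$ is a knot. Hence, for $s$ near $\sigma$, the entries of $E(s)$ are polynomials in $s$, and no other B-spline contributes at the points of $Y'\cap I$. By (4.1), the corresponding coefficients solve $E(s)\gamma(s)=b$ with a fixed vector $b$ of zeros and ones. Thus $\gamma=(E^TE)^{-1}E^Tb$ is analytic near $\sigma$. □

For $|x-s|\le1$, we can now write

$$W_s(x)=Q_s(x)+j(s)(x-s)_+^3,$$

where $Q_s$ is a cubic polynomial, and its coefficients and $j(s)$ are analytic in $s$. Fix $y\in X_1$. For $y<s<y+1$, (4.1) gives $Q_s(y)=0$. By analyticity, $Q_s(y)=0$ for all $s$. For $y-1<s<y$, (4.1) then gives $j(s)(y-s)^3=0$. Hence $j\equiv0$.

Since $W_{s+k}=W_s$ for every integer $k$, the derivative $W_s'''$ has no jump at any knot. So $W_s$ is a bounded polynomial, hence constant, contrary to (4.1). This completes the proof of Proposition 4.1. □

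### 4.4. Proof of Theorem 1.1.

If $N_2/N_1=p/q$ throughout, every $q$th node of $X_1$ belongs to $X_2$, and so $X_1\cap X_2\ne\emptyset$ in every limit configuration. All the stability assertions thus follow from Proposition 4.1 and Theorem 2.3.

Now let $\rho>\Theta(r)$, or let $r$ be irrational and $\rho=\Theta(r)$. Consider the limit configuration at $x_h=0$, in which all three progressions start at $0$. For $\eta>0$, let $Y_\eta$ consist of $X_1$ and of those points of $X_2$ whose distance from $X_1$ exceeds $\eta$.

The asymptotic density of $Y_\eta$ is less than one. For rational $r$, it is at most $\Theta(r)/\rho<1$. For irrational $r$, equidistribution shows that a positive proportion of $X_2$ has been omitted, so the density is strictly less than $(1+r)/\rho\le1$.

For large $m$, therefore, a nonzero combination $W$ of the $m-3$ B-splines supported in $[0,m]$ vanishes on $Y_\eta$. Normalize $\|W''\|_\infty=1$. Since $W=0$ on $X_1$, we have $|W'|\le\rho$, and hence $|W|\le\rho\eta$ on $X_2$. By (2.1), the integrals of $W''$ against all interior hat functions of $X_1$ and $X_2$ are at most $C\eta$ in modulus, with $C$ independent of $m$ and $\eta$.

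For small $h$, the function $w^h(x)=W''(N_0x)$ belongs to $P^h$. It satisfies

$$\|w^h\|_\infty=1,\qquad\limsup_{h\to0}\,h^{-1}\max_{i,y}|(w^h,\varphi_{i,y})|\le C\eta.$$

As $\eta$ is arbitrary, statement (iii) of Theorem 2.3 fails along every subsequence. Thus $\beta_h\to0$. □

## 5. The gradient method and locking.

### 5.1. Stable meshes.

We consider the gradient method of [11, section 3.2]. Given $g_n\in P^h$, compute the states $u_{1,n}^h$ and $u_{2,n}^h$ from (1.2) and set

$$g_{n+1}=g_n-\alpha_nM\pi_0(u_{1,n}^h-u_{2,n}^h). \tag{5.1}$$

Each step takes one Neumann solve and one Dirichlet solve per subdomain. A mesh-independent rate is proved in [11] when the control space is $T_1$ or $T_2$. We extend this to every stable sequence. Let $g=a_1\,\partial u/\partial n_1$ be the flux of the solution of (1.1).

**THEOREM 5.1.** *For a stable sequence and small $h$, the solution of (1.2)–(1.3) is unique and satisfies*

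$$\sum_{i=1}^2\|u-u_i^h\|_{1,\Omega_i}+\|g-g^h\|_{-1/2}\le C\left(\sum_{i=1}^2\inf_{v\in V_i^h}\|u-v\|_{1,\Omega_i}+\inf_{w\in P^h}\|g-w\|_{-1/2}\right).$$

*The eigenvalues of $MF$ lie in a fixed interval $[c_1,c_2]$ with $c_1>0$. If $0<\alpha_*\le\alpha_n\le\alpha^*<2/c_2$, then*

$$\|g_n-g^h\|_{-1/2}\le C\theta^n\|g_0-g^h\|_{-1/2},$$

*where $\theta<1$ is independent of $h$.*

*Proof.* The subdomain forms are coercive, so the error estimate follows from the inf-sup condition by the standard saddle point theory [13], as in [11].

By Theorem 2.3, Lemma 2.2 is available. Together with (2.3), it gives

$$\|z\|_*\le C\|Gz\|_*\le C\big(\|\pi_1z\|_{1/2}+\|\pi_2z\|_{1/2}\big)\le C(Mz,z)^{1/2}\qquad\forall z\in P^h.$$

In particular, $M$ is invertible. For $w\in P^h$, take $z=M^{-1}w$ in the second estimate of (2.4). This yields $(M^{-1}w,w)\le C(Fw,w)$.

Conversely, for $v\in T_i$, the Cauchy–Schwarz inequality and (2.3) give

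$$(w,v)=(Mz,\pi_0v)\le(Mz,z)^{1/2}(M\pi_0v,\pi_0v)^{1/2}\le C(M^{-1}w,w)^{1/2}\|v\|_{1/2}.$$

By (1.6), $(Fw,w)\le C(M^{-1}w,w)$. This proves the eigenvalue bounds.

Finally, the error $e_n=g_n-g^h$ in (5.1) satisfies $e_{n+1}=(I-\alpha_nMF)e_n$. The operator $MF$ is self-adjoint in the inner product $(F\cdot,\cdot)$, whose norm is uniformly equivalent to $\|\cdot\|_{-1/2}$. The convergence estimate follows. □

### 5.2. Locking.

Beyond the sum of the two densities, the states themselves are affected.

**THEOREM 5.2.** *Let the three meshes be uniform, with $N_0\ge N_1+N_2$. Then the optimal states agree on $\Gamma_0$, and their common trace is piecewise linear on the uniform mesh with $\gcd(N_1,N_2)$ cells. If $N_1$ and $N_2$ are coprime, both states vanish on $\Gamma_0$.*

*Proof.* Let $v=(u_1^h-u_2^h)|_{\Gamma_0}$ and $V(t)=\int_0^t(t-x)v(x)\,dx$. Then $V$ is a spline on the merged mesh $X_1\cup X_2$. By (1.3), $v$ is orthogonal to $1$ and to $x\mapsto(t-x)_+$ for each $t\in X_0$. Hence $V=0$ on $X_0$ and $V'(1)=0$. Since also $V'(0)=0$ and $v(0)=v(1)=0$, both endpoints of $[0,1]$ are flat.

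Suppose that $V\ne0$. Take a run of length $\ell$, with $m$ cells and with $\nu$ points of $X_0$ in its interior. Both of its endpoints are flat, so Lemma 3.1 gives $m\ge\nu+4$. But counting the nodes interior to the run gives

$$m-1<\ell(N_1+N_2)+2\le\ell N_0+2\le\nu+3,$$

a contradiction. Thus $v=0$. The common trace lies in $T_1\cap T_2$, so its slope can jump only at points of $X_1\cap X_2$. □

In the coprime case, the method therefore solves two uncoupled homogeneous Dirichlet problems. It cannot converge to $u$ unless $u=0$ on $\Gamma_0$.

## 6. Other meshes.

Joint stabilization does not depend on uniformity, as the first two examples show. The third shows a limitation in three dimensions.

### 6.1. Example 1.

We first consider smoothly graded meshes. Let $\Phi_i$ be a $C^1$ bijection of $[0,1]$ with $\Phi_i'>0$, and let $X_i=\{x:N_i\Phi_i(x)\in\mathbf Z\}$. Assume that the ratios $N_i/N_1$ have finite positive limits, and put

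$$D_i=\Phi_i'\,\lim\frac{N_i}{N_1},\qquad r(x)=\frac{\max\{D_1,D_2\}}{\min\{D_1,D_2\}},\qquad\rho(x)=\frac{D_0}{\min\{D_1,D_2\}}.$$

Every limit configuration consists of three progressions with parameters $r(x)$ and $\rho(x)$, where $x$ is a limit point of $x_h$. Proposition 4.1 and Theorem 2.3 give the following result.

**THEOREM 6.1.** *These meshes are stable if, for every $x\in[0,1]$,*

$$\rho(x)<\min\big\{\Theta(r(x)),\ r(x)+\operatorname{dist}(r(x),2\mathbf Z)\big\}.$$

*In particular, they are stable if $D_1\ne D_2$ and $D_0<2\min\{D_1,D_2\}$ everywhere.*

The last assertion holds because both terms in the minimum are at least $2$ when $r>1$.

### 6.2. Example 2.

We next drop all smoothness of the grading and assume that the grids interlace.

**THEOREM 6.2.** *Fix $\varepsilon>0$. Suppose that each triple of meshes admits points $0=y_0<y_1<\dots<y_n=1$, belonging alternately to $X_1$ and $X_2$, such that every cell of $X_0$ has length at least $(1+\varepsilon)\max_j(y_{j+1}-y_j)$. Then the sequence is stable.*

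*Proof.* Let $W$ be invisible in a limit configuration. Since $y_{j+2}-y_j\ge h$, we may pass to a subsequence along which the rescaled points $y_j$ converge as well. The bound on their gaps persists. Hence an open interval spanning $m$ cells of $X_0$ contains at least $(1+\varepsilon)m-1$ distinct limit points.

If $c\ne0$, then $W-c/2$ alternates in sign at these points, which contradicts Lemma 3.1 for large $m$. If $c=0$, Lemma 3.2 gives $W=0$. Theorem 2.3 completes the proof. □

### 6.3. Example 3.

Finally, let $\Gamma_0=[0,1]^2$ be the interface between two three-dimensional subdomains, with bilinear traces and controls on aligned $N_i\times N_i$ grids. Suppose that $N_0\ge\max\{N_1,N_2\}-1$. For each $i$, a dimension count gives a nonzero one-dimensional control $w_i$ orthogonal to $T_i$. The product $w_1(x)w_2(y)$ is then orthogonal to both two-dimensional trace spaces, so $\beta_h=0$.

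Thus, for such grids, the control mesh cannot be finer than both. We do not know whether rotating one grid relative to the other restores the gain found in the plane.

## REFERENCES

[1] A. ALDROUBI, A. BASKAKOV, AND I. KRISHTAL, *Slanted matrices, Banach frames, and sampling*, J. Funct. Anal., 255 (2008), pp. 1667–1691.

[2] A. ALDROUBI AND K. GRÖCHENIG, *Beurling–Landau-type theorems for non-uniform sampling in shift invariant spline spaces*, J. Fourier Anal. Appl., 6 (2000), pp. 93–103.

[3] T. ARBOGAST, L. C. COWSAR, M. F. WHEELER, AND I. YOTOV, *Mixed finite element methods on nonmatching multiblock grids*, SIAM J. Numer. Anal., 37 (2000), pp. 1295–1315.

[4] I. BABUŠKA, *The finite element method with Lagrangian multipliers*, Numer. Math., 20 (1973), pp. 179–192.

[5] F. BEN BELGACEM, *The mortar finite element method with Lagrange multipliers*, Numer. Math., 84 (1999), pp. 173–197.

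[6] C. BERNARDI, Y. MADAY, AND F. RAPETTI, *Basics and some applications of the mortar element method*, GAMM-Mitt., 28 (2005), pp. 97–123.

[7] C. DE BOOR, *Total positivity of the spline collocation matrix*, Indiana Univ. Math. J., 25 (1976), pp. 541–551.

[8] E. BURMAN, *Projection stabilisation of Lagrange multipliers for the imposition of constraints on interfaces and boundaries*, arXiv:1203.4116, 2012.

[9] W. DAHMEN AND A. KUNOTH, *Appending boundary conditions by Lagrange multipliers: Analysis of the LBB condition*, Numer. Math., 88 (2001), pp. 9–42.

[10] S. DEPARIS AND L. PEGOLOTTI, *Coupling non-conforming discretizations of PDEs by spectral approximation of the Lagrange multiplier space*, arXiv:1802.07601, 2018.

[11] Q. DU AND M. D. GUNZBURGER, *A gradient method approach to optimization-based multidisciplinary simulations and nonoverlapping domain decomposition algorithms*, SIAM J. Numer. Anal., 37 (2000), pp. 1513–1541.

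[12] V. GIRAULT AND R. GLOWINSKI, *Error analysis of a fictitious domain method applied to a Dirichlet problem*, Japan J. Indust. Appl. Math., 12 (1995), pp. 487–514.

[13] V. GIRAULT AND P.-A. RAVIART, *Finite Element Methods for Navier–Stokes Equations*, Springer-Verlag, Berlin, 1986.

[14] K. GRÖCHENIG AND I. SHAFKULOVSKA, *Sampling theorems with derivatives in shift-invariant spaces generated by periodic exponential B-splines*, arXiv:2311.08352, 2023.

[15] M. GUNZBURGER, H. LEE, AND J. PETERSON, *An optimization based domain decomposition method for partial differential equations*, Comput. Math. Appl., 37 (1999), pp. 77–93.

[16] D. MORETTO, A. FRANCESCHINI, AND M. FERRONATO, *A stabilized mortar method for discontinuities in geological media with non-conforming grids*, arXiv:2603.18905, 2026.

[17] G. PENCHEVA AND I. YOTOV, *Balancing domain decomposition for mortar mixed finite element methods*, Numer. Linear Algebra Appl., 10 (2003), pp. 159–180.

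[18] J. PITKÄRANTA, *Local stability conditions for the Babuška method of Lagrange multipliers*, Math. Comp., 35 (1980), pp. 1113–1129.

[19] L. L. SCHUMAKER, *Spline Functions: Basic Theory*, 3rd ed., Cambridge University Press, Cambridge, UK, 2007.

[20] L. R. SCOTT AND S. ZHANG, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp., 54 (1990), pp. 483–493.

[21] W. SUN AND X. ZHOU, *Characterization of local sampling sequences for spline subspaces*, Adv. Comput. Math., 30 (2009), pp. 153–175.

[22] E. WEBER, *The geometry of sampling on unions of lattices*, arXiv:math/0308251, 2003.
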